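\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\Box$\medskip}

\title{\Large\bf The Ranking of HITS Can Change Almost Cubically Often}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
\textbf{Abstract.} We prove that HITS, run in exact arithmetic on unweighted graphs with at most $N$ nodes and degree at most $g$, changes its ranking $\Theta(N^3\sqrt{\log g/\log N})$ times in the worst case, for every $g$ between an absolute constant and $N$. More generally, for a constant $c>0$ and all $T\leq g^{cN^2}$, the worst case number of changes after iteration $T$ is $\Theta(N^3\sqrt{\log g/\log(N+T)})$. The lower bound holds on connected undirected graphs. It uses pairs of nodes whose scores tie in the limit, and necessarily so: on such graphs all other pairs cause only $O(N^3\log\log N/\log N)$ changes.
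\end{quote}

\section{\large HITS}

The HITS algorithm of Kleinberg~\cite{K99} gives each node of a graph a \emph{hub} score, initially $1$, and an \emph{authority} score. An iteration first sets the authority score of each node to the total hub score of its in-neighbours, and then sets its hub score to the total authority score of its out-neighbours. Nodes are ranked by authority.

Both vectors are normalized after each iteration, and the normalized authority scores converge to what we call the \emph{limit scores}. Normalization does not affect the ranking, so we otherwise omit it. If $A$ is the adjacency matrix, the authority vector at iteration $t\geq 1$ is then
\[
a^{(t)}=(A^\top A)^{t-1}A^\top\mathbf 1 .
\]
All our graphs are unweighted and all comparisons are exact. A graph has \emph{degree at most $g$} if no in-degree or out-degree exceeds $g$. Constants hidden in asymptotic notation are absolute.

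\section{\large Time to Converge vs.\ Number of Changes}

Peserico and Pretto~\cite{PP08} showed that HITS may need $h^{\Omega(Nh/k)}$ iterations to settle on $h$ of the top $k$ nodes of a graph with $N\geq 2k$ nodes. In their example one group of nodes keeps an undeserved lead for a very long time, and is finally overtaken. This leaves open how much can happen during the wait. How many times can HITS revise its ranking, and how many revisions can still be ahead after $T$ iterations?

\begin{definition}
Nodes $u$ and $v$ \emph{swap at iteration $t$} if $a_u^{(t)}-a_v^{(t)}$ and $a_u^{(t+1)}-a_v^{(t+1)}$ have different signs in $\{-1,0,1\}$. The ranking \emph{changes at iteration $t$} if some pair swaps at $t$. For an integer $T\geq0$, let $\chi(N,g,T)$ be the largest number of iterations $t>T$ at which the ranking changes, over all graphs with at most $N$ nodes and degree at most $g$.
\end{definition}

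Simultaneous swaps thus count as one change. The treatment of momentary ties is immaterial: our upper bounds count them, while our lower bound uses only strict reversals.

The analyses of the rank convergence of HITS that we know of~\cite{PP08,PP12} bound its duration. Repeated changes of rank have been studied for centralities with a real parameter. Bressan and Peserico~\cite{BP10} make the top $k$ nodes of PageRank take all $k!$ orders as the damping factor varies. Bartesaghi et al.~\cite{BBCGE20} prove, for several walk-based centralities, that two nodes of different eigenvector centrality cross only finitely often. For HITS, the classical rule of signs for exponential sums~\cite[Part V]{PS} allows $O(N)$ swaps per pair, so $\chi=O(N^3)$. We know of no better upper bound, and of no earlier lower bound. We show that the cubic bound is attained exactly when the degree is allowed to be $N^{\Omega(1)}$, and that for large constant degree the answer is $\Theta(N^3/\sqrt{\log N})$.

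Several ingredients are borrowed. Playing the integrality of a determinant against the closeness of roots is the standard route to root separation bounds~\cite{M64}. Raising an exponentially small quantity to a high power is the mechanism by which Abrams et al.~\cite{ALPS22}, using Mignotte's polynomials, obtain close eigenvalues in non-symmetric integer matrices. We encode signs by $2$-lifts, as in~\cite{BL06}. Producing Laguerre functions with a cascade of identical filters goes back to Wiener and Lee~\cite{L32}.

\section{\large HITS Cannot Change Its Ranking Too Often}

Informally, many late swaps require either many close eigenvalues or many tiny coefficients, and a sequence of integers can afford only a limited supply of each. In this section we prove:

\begin{theorem}\label{thm:upper}
For all $2\leq g\leq N$ and $T\geq 0$,
\[
\chi(N,g,T)=O\left(N^3\sqrt{\frac{\log g}{\log (N+T)}}\right).
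\]
If $T\geq N^2$, no pair swaps more than $10N\sqrt{\log g/\log T}$ times after iteration $T$. If $T>g^{3N^2}$, no pair swaps after iteration $T$.
\end{theorem}

\begin{theorem}\label{thm:ties}
In a connected undirected graph with $N\geq3$ nodes, of any degree, pairs of nodes with different limit scores swap at only $O(N^3\log\log N/\log N)$ iterations.
\end{theorem}

Fix two nodes $u,v$. Since $A^\top\mathbf 1$ lies in the range of $A^\top A$ and $\|A\|\leq g$, the spectral theorem gives
\[
d(t):=a_u^{(t+1)}-a_v^{(t+1)}=\sum_{i=1}^r c_i\mu_i^t\qquad(t\geq0),
\]
with $r\leq N$, $g^2\geq\mu_1>\dots>\mu_r>0$ and all $c_i\neq0$. By Cauchy--Schwarz, $\sum_i|c_i|\leq g\sqrt{2N}$. Let
\[
W_i=|c_i|\prod_{j\neq i}|\mu_i-\mu_j|,\qquad\text{so that}\qquad W_i\leq g\sqrt{2N}\,g^{2(r-1)}\leq g^{3N}.
\]
The Hankel matrix $(d(i+j))_{0\leq i,j<r}$ has integer entries. It equals $V\,\mathrm{diag}(c_i)\,V^\top$, where $V$ is the Vandermonde matrix of the $\mu_i$, so its determinant is $\pm\prod_i W_i\neq0$. Hence
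\begin{equation}\label{eq:hankel}
\prod_{i=1}^r W_i\geq1 .
\end{equation}

\begin{lemma}\label{lem:rolle}
If $u$ and $v$ swap at least $2q-1\geq1$ times after iteration $T$, then $r>q$, and $W_i\leq g^{3N}(\mu_{q+1}/\mu_i)^T$ for all $i\leq q$.
\end{lemma}

\begin{proof}
An \emph{alternation of length $l$} of a sequence $f$ consists of integers $T\leq t_1<\dots<t_l$ such that the numbers $(-1)^jf(t_j)$ are all $\geq0$ or all $\leq0$. Taking every other swap gives $q$ disjoint pairs of consecutive times, with $d\geq0$ at one time of each pair and $d\leq0$ at the other. Both times of the first pair, and one suitable time from each later pair, form an alternation of $d$ of length $q+1$.

If $f$ has an alternation of length $l$ and $\mu>0$, then $f(t+1)-\mu f(t)$ has one of length $l-1$. Indeed, the increments of $f(t)/\mu^t$ over the intervals $[t_j,t_{j+1}]$ weakly alternate in sign, and each interval contains a unit step of the same weak sign. For $\mu=\mu_j$ this operation multiplies each coefficient $c_i$ by $\mu_i-\mu_j$, and so removes the $j$-th term.

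If $r\leq q$, removing all terms but one would leave a nonzero geometric sequence of positive ratio with an alternation of length $2$. So $r>q$. Now fix $i\leq q$ and remove the terms $j\leq q$, $j\neq i$. An alternation of length $2$ remains, so at some $t\geq T$ the $i$-th term is no larger in modulus than the rest:
\[
|c_i|\,\mu_i^t\prod_{j\leq q,\,j\neq i}|\mu_i-\mu_j|\leq g\sqrt{2N}\,g^{2(q-1)}\mu_{q+1}^t .
\]
Multiplying by $\prod_{j>q}|\mu_i-\mu_j|\leq g^{2(r-q)}$ gives the claim.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:upper}.}
Suppose that $u$ and $v$ swap between $4p-3$ and $4p$ times after iteration $T\geq1$, where $p\geq1$. Apply Lemma~\ref{lem:rolle} with $q=2p-1$, and let $\rho=\mu_{2p}/\mu_p$. For $i\leq p$ we get $W_i\leq g^{3N}\rho^T$. For $p<i\leq 2p$, each of the $p$ other indices $j\in[p,2p]$ has $|\mu_i-\mu_j|\leq(1-\rho)g^2$, so $W_i\leq g^{3N}(1-\rho)^p$. Since $\rho^T(1-\rho)^p\leq(p/T)^p$ on $[0,1]$, inequality~(\ref{eq:hankel}) yields
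\[
(T/p)^{p^2}\leq g^{3N^2}.
\]
The derivation used only that there are at least $4p-3$ swaps, so a single swap already forces $T\leq g^{3N^2}$. If $T\geq N^2$, then $T/p\geq\sqrt T$ because $p\leq N$, and therefore $4p\leq10N\sqrt{\log g/\log T}$. Summing over pairs bounds $\chi(N,g,T)$ for $T\geq N^2$. For smaller $T$, use $\chi(N,g,T)\leq N^2+\chi(N,g,N^2)$.
\hfill$\Box$\medskip

\noindent\textit{Proof of Theorem~\ref{thm:ties}.}
Let $N$ be large and $T=\lceil N^{5/2}\rceil$. Suppose that $u,v$ have different limit scores and swap at least $2q-1$ times after iteration $T$. It suffices to show that $q=O(N\log\log N/\log N)$.

Let $\lambda\geq1$ be the spectral radius of $A$. The limit scores differ, so $\mu_1=\lambda^2$. Lemma~\ref{lem:rolle} with $i=1$ and $g=N$, together with~(\ref{eq:hankel}), gives $(\mu_{q+1}/\lambda^2)^T\geq N^{-3N^2}$. Thus $A$ has more than $q$ eigenvalues of modulus at least $\lambda(1-N^{-1/3})$. From $\mathrm{tr}\,A^2=\mathbf 1^\top A\mathbf 1\leq N\lambda$ we get $q\leq4N/\lambda$, which settles the case $\lambda\geq\ln N$.

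Otherwise let $h=\lfloor\ln N/(8\ln\ln N)\rfloor$, so that $\lambda^{2h}\leq N^{1/4}$. Jiang et al.~\cite[Lemmas 4.2 and 4.3]{JTYZZ} show that from a connected $N$ node graph of spectral radius $\lambda$ one can delete at most $\lceil N/(h+1)\rceil$ nodes so that the rest has spectral radius at most $(\lambda^{2h}-1)^{1/(2h)}$. This is at most $\lambda(1-N^{-1/4}/(2h))<\lambda(1-N^{-1/3})$. Cauchy interlacing at both ends of the spectrum gives $q<2\lceil N/(h+1)\rceil$.
\hfill$\Box$

\section{\large HITS Can Change Its Ranking Often}

Theorem~\ref{thm:upper} is tight up to a constant factor, both in total and for a constant fraction of all pairs at once. This section proves:

\begin{theorem}\label{thm:lower}
There are constants $g_0$ and $c>0$ such that, for all $g_0\leq g\leq N$ and $0\leq T\leq g^{cN^2}$, there is a connected undirected graph with at most $N$ nodes and degree at most $g$ on which the ranking of HITS changes
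\[
\Omega\left(N^3\sqrt{\frac{\log g}{\log (N+T)}}\right)
\]
times after iteration $T$. On the same graph, $\Omega(N^2)$ pairs each swap $\Omega(N\sqrt{\log g/\log(N+T)})$ times after iteration $T$.
\end{theorem}

We first build a symmetric integer matrix $L$, and later turn it into a graph. We identify symmetric matrices with quadratic forms. The parameters are a power of two $w\geq2$ and integers $\ell\geq4$, $m\geq60$ and $D\geq1$. Write $\varepsilon=w^{-\ell^2}$. There are three kinds of parts.

The \emph{insulator} $Q$ and the \emph{resonator} $R$ are the forms
\begin{align*}
Q&=u_0^2+\sum_{i=1}^{\ell}\left[(u_{i-1}+u_i+v_i)^2+u_i^2\right],\\
R&=x_1^2+\sum_{i=1}^{\ell-1}(wx_i-x_{i+1})^2+\sum_{i=1}^{\ell}\left[(u_{i-1}+u_i+v_i)^2+u_i^2\right],
\end{align*}
where in $R$ the variables $u_0$ and $x_\ell$ are identified. We call $u_0$ the \emph{entry} and $u_\ell$ the \emph{exit} of $Q$, and $u_\ell$ the \emph{port} of $R$.

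For $\iota\in\{0,1\}$, the \emph{fan} $F_\iota$ is $5I$ minus the adjacency matrix of the following tree. Take a complete binary tree of depth $D$, and call its $2^D$ nodes of height $0$ \emph{outputs}. To each node of height $h<D$ attach a pendant path, with $2h+\iota$ nodes if it is a left child and $2h+\iota+1$ nodes if it is a right child. The tree has $O(2^D)$ nodes and degree at most $4$, so $F_\iota\succeq I$.

The \emph{line} $L_\iota$ consists of insulators $Q_0,\dots,Q_m$, resonators $R_1,\dots,R_{m-\iota}$ and the fan $F_\iota$, joined at $m+1$ junctions. For $\iota=0$ the layout is
\[
\begin{array}{ccccccccc}
 & R_1 & & R_2 & & R_m & & & \\
 & | & & | & & | & & & \\
Q_0 & -\bullet- & Q_1 & -\bullet- & \cdots & -\bullet- & Q_m & -\bullet- & F_0 .
\end{array}
\]
Formally $L_\iota=L_\iota^\circ+UU^\top$, where $L_\iota^\circ$ is the direct sum of the parts and $U$ is a $0/1$ matrix with $m+1$ columns. Column $i\leq m$ marks the exit of $Q_{i-1}$, the entry of $Q_i$ and, if $R_i$ exists, its port. Column $m+1$ marks the exit of $Q_m$ and the root of $F_\iota$. The \emph{source} of the line is the entry of $Q_0$. Finally, $L=L_0\oplus L_1$, and $y^0$ is the indicator vector of the two sources.

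Here is the plan. Lemma~\ref{lem:graph} makes HITS run the power method on a shifted copy of $-2L$, starting from $y^0$. Lemma~\ref{lem:parts} shows that insulators and resonators, with only $O(\ell)$ variables, have couplings as weak as $w^{-\ell^2}$; this is the origin of the square root in the theorem. Lemma~\ref{lem:fan} shows that the fans scale their input by factors with well separated ratios. By Lemma~\ref{lem:line} the two lines deliver two consecutive Laguerre functions in slow motion, and by Lemma~\ref{lem:laguerre} the quotient of these functions sweeps the real line $\Omega(m)$ times. In each sweep every output of $F_0$ crosses every output of $F_1$, one pair at a time.

Observe that $L=X_0+wX_1+w^2X_2$, where the $X_i$ are symmetric integer matrices whose rows have $\ell_1$ norm at most $9$.

\begin{lemma}\label{lem:graph}
Let $L$ be any $n\times n$ matrix of this form, and let $y^0\in\{0,1\}^n$. There are a connected undirected graph with $O(n+w^2)$ nodes and degree $O(w^2)$, distinct nodes of it labelled $1,\dots,n$, and numbers $\kappa\geq4$ and $C_0,C_1,\dots$ such that $\kappa I\succeq2L$ and
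\[
a_x^{(t+1)}=C_t+y_x(t),\qquad\text{where}\quad y(t)=(\kappa I-2L)^ty^0,
\]
for all $1\leq x\leq n$ and $t\geq0$.
\end{lemma}

\begin{proof}
Pad with zeros so that $w^2$ divides $n$. View $X_i$ as a signed multigraph with loops. A greedy edge colouring writes it as a sum of $17$ symmetric matrices $Z$ with at most one nonzero entry, equal to $\pm1$, per row. If $E$ is the diagonal $0/1$ matrix marking the zero rows of $Z$, then $2Z=(Z+E)+(Z-E)$. Hence
\[
-2L=\sum_j w_jP_j ,
\]
with $O(1)$ terms, where $w_j\in\{1,w,w^2\}$ and each $P_j$ is a symmetric signed permutation matrix. We add to the sum six cancelling terms $\pm I,\pm P,\pm P'$ of weight $1$, where $P$ and $P'$ are the permutations $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$.

For a vector $y$, define $\tilde y$ on $\{1,\dots,n\}\times\{\pm1\}$ by $\tilde y(x,\sigma)=\sigma y_x$. For a $\{0,\pm1\}$ matrix $Z$, let $\tilde Z$ be the $0/1$ matrix with a $1$ in position $((x,\sigma),(x',\sigma'))$ exactly when $Z_{xx'}=\sigma\sigma'$. Then $\tilde Z\tilde y=\widetilde{Zy}$, and the map $Z\mapsto\tilde Z$ commutes with transposition. Let $H_j$ be the $n\times n$ block diagonal matrix whose blocks are Hadamard matrices of order $w_j$, so that $H_j^\top H_j=w_jI$.

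The graph is bipartite. One side consists of $4n$ \emph{authorities} $(x,\sigma,i)$, $i\in\{1,2\}$, and we give $(x,1,1)$ the label $x$. The other side consists of \emph{hubs}, of two kinds.

First, for each $j$ we add $2n$ hubs with biadjacency matrix $M_j=[\,\tilde H_j\mid\tilde H_j\tilde P_j\,]$, the two column blocks corresponding to $i=1,2$. Write $\hat y=(\tilde y,\tilde y)$. Since $P_j^2=I$, and $\tilde H_j$ has $w_j$ ones in each row and column,
\[
M_j^\top M_j\hat y=w_j\big(\hat y+\widehat{P_jy}\big),\qquad M_j^\top M_j\mathbf 1=2w_j^2\mathbf 1,\qquad M_j^\top\mathbf 1=w_j\mathbf 1 .
\]

Second, for each $(x,\sigma)$ we add $1-\sigma y^0_x$ hubs adjacent to both $(x,\sigma,1)$ and $(x,\sigma,2)$, and we give each of these two authorities $2+2\sigma y^0_x$ pendant hubs. Let $M_*$ be the biadjacency matrix of all these hubs. Then $M_*^\top\mathbf 1=3\cdot\mathbf 1+\widehat{y^0}$. On vectors that do not depend on $i$, $M_*^\top M_*$ acts as multiplication by $2(1-\sigma y_x^0)+(2+2\sigma y_x^0)=4$.

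Let $M$ be the full biadjacency matrix and $\kappa=4+\sum_jw_j$, so that $\kappa\geq\|2L\|$. On the authorities, $a^{(t+1)}=(M^\top M)^tM^\top\mathbf 1$. The vector $M^\top\mathbf 1$ is $\widehat{y^0}$ plus a constant vector. The matrix $M^\top M$ maps constant vectors to constant vectors, and $\hat y$ to $\hat y'$ with $y'=(\kappa I-2L)y$. The formula for the scores follows.

The bounds on size and degree are immediate. The terms $\pm I$ connect the four authorities with the same $x$, the terms $P,P'$ connect consecutive values of $x$, and every hub has a neighbour.
\end{proof}

\begin{lemma}\label{lem:parts}
We have $Q\succeq I/6$. The least eigenvalue $\zeta$ of $R$ lies in $(0,1/64]$, and all others are at least $1/6$. Let $\psi$ be the port coordinate of a unit eigenvector for $\zeta$, and let $\tau$ be the (exit, entry) element of $(Q-\zeta)^{-1}$. Then
\[
0<|\tau|\leq\varepsilon\qquad\text{and}\qquad0<\psi^2\leq2\varepsilon|\tau| .
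\]
\end{lemma}

\begin{proof}
Let $s_i=u_{i-1}+u_i+v_i$, so that $Q=\|s\|^2+\|u\|^2$. From $\|v\|\leq\|s\|+2\|u\|$ we get $\|u\|^2+\|v\|^2\leq6Q$. On the hyperplane $x_\ell=0$ we also have $\sum_{i<\ell}(wx_i-x_{i+1})^2\geq(w-1)^2\|x\|^2$. So $R\succeq I/6$ on that hyperplane, and the second eigenvalue of $R$ is at least $1/6$.

The form $R$ vanishes only at $0$. It takes the value $1$ when $x_i=w^{i-1}$, $v_1=-w^{\ell-1}$ and all other variables are zero. Hence $0<\zeta\leq w^{-2(\ell-1)}$, which gives $\zeta\leq1/64$ and $(4\zeta)^\ell\leq\varepsilon$.

The matrices $Q-\zeta$ and $R-\zeta$ have the same rows for $u_i,v_i$, $1\leq i\leq\ell$. A vector annihilated by these rows satisfies $s_i=\zeta v_i$ and $s_i+s_{i+1}+u_i=\zeta u_i$, with $s_{\ell+1}=0$. The first equation gives $s_i=-\frac{\zeta}{1-\zeta}(u_{i-1}+u_i)$, and the second becomes
\[
u_{i-1}=(\zeta^{-1}-4+\zeta)\,u_i-u_{i+1}\qquad(1\leq i\leq\ell),
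\]
where we set $u_{\ell+1}=-u_\ell$. By downward induction $|u_i|/(2\zeta)\leq|u_{i-1}|\leq|u_i|/\zeta$. Thus
\[
\zeta^\ell|u_0|\leq|u_\ell|\leq(2\zeta)^\ell|u_0| .
\]
The eigenvector of $R$ has $0<|u_0|\leq1$, because $\zeta<1/6$. So $0<|\psi|\leq(2\zeta)^\ell$. The column of $(Q-\zeta)^{-1}$ at the entry has $1/2\leq u_0\leq12$, because $Q-\zeta\succeq I/12$ and the corresponding diagonal element of $Q$ is $2$. So $\zeta^\ell/2\leq|\tau|\leq12(2\zeta)^\ell\leq\varepsilon$. Finally, $\psi^2\leq(4\zeta)^\ell\zeta^\ell\leq2\varepsilon|\tau|$.
\end{proof}

For an output $x$ of $F_\iota$, let $\alpha_x$ be the ($x$, root) element of $(F_\iota-\zeta)^{-1}$.

\begin{lemma}\label{lem:fan}
Every output has $5^{-D-1}\leq\alpha_x\leq1$. As $x$ ranges over the outputs of $F_0$ and $x'$ over those of $F_1$, the $4^D$ numbers $\ln(\alpha_x/\alpha_{x'})$ are pairwise at least $625^{-D}/2$ apart.
\end{lemma}

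\begin{proof}
Gaussian elimination towards the root shows that $\alpha_x$ is the product, over the path from the root to $x$, of the numbers $\phi_v$ defined by
\[
1/\phi_v=5-\zeta-\sum_{v'\text{ child of }v}\phi_{v'} .
\]
No node has more than three children, so by induction $1/5\leq\phi_v\leq1/3$. This proves the first claim.

Let $p_j$ be the value of $\phi$ at the top of a pendant path with $j$ nodes, with $p_0=0$, and let $\delta_j=p_{j+1}-p_j$. Then $1/5\leq\delta_0\leq1/3$. For $j\geq1$ we have $\delta_j=p_{j+1}p_j\delta_{j-1}$, so $1/25\leq\delta_j/\delta_{j-1}\leq1/9$.

In $F_\iota$, all left children of height $h$ share a value $\phi$, and all right children of height $h$ share a value $\phi'$. With $j=2h+\iota$ we have $1/\phi-1/\phi'=\delta_j$, and therefore
\[
\omega_j:=\ln(\phi'/\phi)=\ln(1+\phi'\delta_j)\in[\delta_j/6,\ \delta_j/3].
\]
It follows that $\omega_{j+1}\leq\frac29\omega_j$ and $\omega_j\geq25^{-j}/30$. Up to a common additive constant, the numbers in the statement are the sums $\sum_{j<2D}(-1)^jb_j\omega_j$ with $b\in\{0,1\}^{2D}$. Two sums whose vectors $b$ first differ at $j$ are at least $\frac57\omega_j\geq625^{-D}/2$ apart.
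\end{proof}

We shall need the Laguerre functions
\[
f_j(\xi)=e^{-\xi/2}\sum_{i=0}^{j-1}\binom{j}{i+1}\frac{(-\xi)^i}{i!}.
\]
The sum is the Laguerre polynomial of degree $j-1$ and parameter $1$.

\begin{lemma}\label{lem:line}
Assume $\varepsilon\leq m^{-25}$, and let $y(t)$ be as in Lemma~\ref{lem:graph}. There are $\nu\in(0,\varepsilon]$, positive numbers $\theta_0,\theta_1=\Theta(1)$, and nonzero numbers $K_t$, all of the same sign, with the following property. For every $\xi\in[1,2m]$ and every output $x$ of $F_\iota$, at time $t=\lceil\xi/\nu\rceil$,
\[
y_x(t)=K_t\left(\theta_\iota\,\alpha_x\,f_{m-\iota}(\xi)+O(m^4\varepsilon)\right).
\]
\end{lemma}

\begin{proof}
Let $j=m-\iota$, and let $o$ be the source of $L_\iota$.

\emph{The resolvent.} Write $\tau(z)$ and $\alpha_x(z)$ for the quantities $\tau$ and $\alpha_x$ with a complex $z$ in place of $\zeta$. Let $\gamma(z)$ be the diagonal element of $(Q-z)^{-1}$ at the entry, which by symmetry equals the one at the exit. Let $\gamma_F(z)$ be the diagonal element of $(F_\iota-z)^{-1}$ at the root. Write the diagonal element of $(R-z)^{-1}$ at the port as $\psi^2/(\zeta-z)+\gamma_R(z)$. The five functions $\tau,\alpha_x,\gamma,\gamma_F,\gamma_R$ involve only eigenvalues $\geq1/6$. On $|z|\leq1/12$ they are therefore bounded by $12$ and $144$-Lipschitz. The last three are nonnegative at $\zeta$.

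The matrix $J(z)=I+U^\top(L_\iota^\circ-z)^{-1}U$ is tridiagonal, with off-diagonal elements $\tau(z)$. Its first $j$ diagonal elements equal
\[
1+2\gamma(z)+\gamma_R(z)+\frac{\psi^2}{\zeta-z}.
\]
They are followed by $1+2\gamma(z)$ if $\iota=1$, and the last one is $1+\gamma(z)+\gamma_F(z)$. The Woodbury identity and the cofactor formula for the corner of $J^{-1}$ give
\begin{equation}\label{eq:woodbury}
(L_\iota-z)^{-1}_{xo}=-\alpha_x(z)\,J(z)^{-1}_{m+1,1}\,\tau(z)=\frac{(-\tau(z))^{m+1}\alpha_x(z)}{\det J(z)} .
\end{equation}

\emph{A small contour.} Set
\[
\beta=1+2\gamma(\zeta)+\gamma_R(\zeta)\in[1,37],\qquad\eta=\psi^2/\beta,\qquad z_0=\zeta+\eta/2 .
\]
By Lemma~\ref{lem:parts}, $0<\eta\leq2\varepsilon|\tau|\leq|\tau|\leq\varepsilon$. Substitute $z=z_0-\eta s$, and let $\mathcal C$ be the boundary of the half disc $|s|\leq m$, $\mathrm{Re}\,s\leq0$. Throughout the half disc, $|z-\zeta|\leq(m+1)\eta$ and $|z|\leq1/12$. Put
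\[
B(s)=\frac{s-1/2}{s+1/2}.
\]
On $\mathcal C$ we have $1\leq|B|\leq\frac{m+1/2}{m-1/2}$, and so $|B|^m\leq e^2$.

On $\mathcal C$, the first $j$ diagonal elements of $J$ are $\beta/B+O(m\eta)$, and each of the others is within $O(m\eta)$ of a constant in $[1,37]$. All have modulus at least $1/3$. Moreover $\tau(z)=\tau\cdot(1+O(m\varepsilon))$, since $\eta\leq2\varepsilon|\tau|$. The leading principal minors of $J$ obey $\Delta_i=J_{ii}\Delta_{i-1}-\tau(z)^2\Delta_{i-2}$, so by induction $\Delta_i/\Delta_{i-1}=J_{ii}(1+O(\varepsilon^2))$. Consequently, for a positive $\theta_\iota=\Theta(1)$ independent of $s$,
\begin{equation}\label{eq:det}
\det J=\theta_\iota^{-1}\beta^mB^{-j}\left(1+O(m^2\varepsilon)\right)\qquad\text{on }\mathcal C .
\end{equation}
Substituting in~(\ref{eq:woodbury}),
\begin{equation}\label{eq:res}
(L_\iota-z)^{-1}_{xo}=(-\tau)^{m+1}\beta^{-m}\left(\theta_\iota\alpha_xB^j+O(m^2\varepsilon)\right)\qquad\text{on }\mathcal C .
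\end{equation}

We have $\det(L_\iota-z)=\det(L^\circ_\iota-z)\det J(z)$. The first factor has no zero in the half disc, since $z=\zeta$ corresponds to $s=1/2$. By~(\ref{eq:det}), the second factor winds $j$ times around $0$ along $\mathcal C$. So the contour encloses exactly $j$ eigenvalues of $L_\iota$. As $L_\iota\succeq L^\circ_\iota$, and $L_\iota^\circ$ has only $j$ eigenvalues below $1/6$, all other eigenvalues of $L_\iota$ are at least $1/6$.

\emph{The enclosed eigenvalues.} Let $\nu=2\eta/(\kappa-2z_0)\leq\eta$, so that $\kappa-2z=(\kappa-2z_0)(1+\nu s)$. The enclosed eigenvalues contribute to $y_x(t)$ the amount
\[
\frac{\eta\,(\kappa-2z_0)^t}{2\pi i}\oint_{\mathcal C}(1+\nu s)^t\,(L_\iota-z)^{-1}_{xo}\,ds .
\]
For $t=\lceil\xi/\nu\rceil$ we have $(1+\nu s)^t=e^{\xi s}(1+O(m^3\varepsilon))$ and $|e^{\xi s}|\leq1$ on $\mathcal C$, whose length is $O(m)$. Expanding $B^j=(1-\frac1{s+1/2})^j$ shows that $B^je^{\xi s}$ has residue $-f_j(\xi)$ at $s=-1/2$. By~(\ref{eq:res}), the contribution therefore has the form stated in the lemma, with
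\[
K_t=-\eta\,(-\tau)^{m+1}\beta^{-m}(\kappa-2z_0)^t .
\]
Neither $\nu$ nor $K_t$ depends on $\iota$.

\emph{The other eigenvalues.} Since $\kappa I\succeq2L$, these contribute at most $(\kappa-1/3)^t$ in modulus. We have $z_0\leq1/12$ and $t\geq1/\nu\geq\kappa/(4\eta)$, so this is at most $e^{-1/(24\eta)}(\kappa-2z_0)^t$. On the other hand, $|K_t|\geq\eta^{2m+2}(\kappa-2z_0)^t$. Since $1/\eta\geq m^{25}$, we have $e^{-1/(24\eta)}\leq\eta^{2m+3}$, and the contribution is at most $\varepsilon|K_t|$.
\end{proof}

\begin{lemma}\label{lem:laguerre}
On $[1,2m]$ we have $|f_m|+|f_{m-1}|\geq1/(16m)$. Moreover, $[1,2m]$ contains at least $m/4$ disjoint open intervals on each of which $f_m\neq0$ and $f_{m-1}/f_m$ takes every real value.
\end{lemma}

\begin{proof}
Let $Y=\xi f_m$ and $q=m/\xi-1/4$. The differential equation and the differentiation formula for Laguerre polynomials~\cite[\S5.1]{Sz} read
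\[
Y''+qY=0,\qquad Y'=(m-\xi/2)f_m-mf_{m-1}.
\]
On $(0,2m]$ the function $q$ is decreasing and at least $1/4$. Hence $Y^2+Y'^2/q$, whose derivative is $-q'Y'^2/q^2$, is nondecreasing there. At $\xi=1/m$ the terms of the sum defining $f_m$ alternate, start at $m$, and at least halve in modulus at each step. So $Y(1/m)\geq1/4$. On $[1,2m]$ we obtain
\[
1/4\leq|Y|+2|Y'|\leq4m\left(|f_m|+|f_{m-1}|\right).
\]

By Sturm comparison with $\sin(\xi/2)$, $Y$ has a zero in every closed subinterval of $[1,2m]$ of length $2\pi$. It thus has at least $\lfloor(2m-1)/7\rfloor\geq m/4+1$ zeros in $[1,2m]$, all simple. Between two consecutive zeros,
\[
\frac{f_{m-1}}{f_m}=1-\frac{\xi}{2m}-\frac{\xi\,Y'}{m\,Y}
\]
runs from $-\infty$ to $+\infty$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
Apply Lemma~\ref{lem:graph} to $L$ and $y^0$. For an absolute constant $C\geq1$, the graph has at most $C(m\ell+2^D+w^2)$ nodes and degree at most $Cw^2$. Choose
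\begin{itemize}
\item $w$ the largest power of two with $3Cw^2\leq g$;
\item $D$ the largest integer with $3C\,2^D\leq N$;
\item $\ell\geq4$ the least integer with $\varepsilon=w^{-\ell^2}\leq(N+T)^{-25}$;
\item $m=\lfloor N/(3C\ell)\rfloor$.
\end{itemize}
The graph then has at most $N$ nodes and degree at most $g$. If $g_0$ is large, then $w\geq g^{1/3}\geq2$, and so $\ell=O(\sqrt{\log(N+T)/\log g})$. For $T\leq g^{cN^2}$ this is $O(\sqrt c\,N+\sqrt{\log N})$. Taking $c$ small and $g_0$ large therefore ensures $m\geq60$, and
\[
m=\Omega\left(N\sqrt{\frac{\log g}{\log(N+T)}}\right),\qquad4^D=\Omega(N^2).
\]
As $m\leq N$, Lemma~\ref{lem:line} applies, with error term $O(N^{-21})$.

For outputs $x$ of $F_0$ and $x'$ of $F_1$, let $\varrho_{xx'}=\theta_0\alpha_x/(\theta_1\alpha_{x'})$. By Lemma~\ref{lem:fan} and $2^D\leq N$, every $\alpha_x$, $\alpha_{x'}$ and $\varrho_{xx'}$ is $\Omega(N^{-3})$, and the numbers $\ln\varrho_{xx'}$ are at least $N^{-10}/2$ apart. Choose $4^D+1$ \emph{thresholds} $\rho=\Omega(N^{-3})$: one below all the $\varrho_{xx'}$, one above all of them, and one in each gap, always with $|\ln(\rho/\varrho_{xx'})|\geq N^{-10}/4$ for all $x,x'$.

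Fix one of the intervals of Lemma~\ref{lem:laguerre}. For each threshold $\rho$, pick $\xi$ in the interval with $f_{m-1}(\xi)=\rho f_m(\xi)$. Then $|f_m(\xi)|\geq1/(16m(1+\rho))$. At $t=\lceil\xi/\nu\rceil\geq1/\varepsilon>T$, Lemmas~\ref{lem:graph} and~\ref{lem:line} give
\[
a_x^{(t+1)}-a_{x'}^{(t+1)}=K_t\left(\theta_1\alpha_{x'}(\varrho_{xx'}-\rho)f_m(\xi)+O(N^{-21})\right).
\]
The main term in the parentheses has modulus
\[
\Omega\left(N^{-3}\cdot\rho N^{-10}\cdot\frac1{N(1+\rho)}\right)=\Omega(N^{-17}).
\]
For $g_0$, and hence $N$, large enough it dominates the error. The difference of scores then has the sign of $\varrho_{xx'}-\rho$ times the sign of $K_tf_m(\xi)$, and the latter is constant on the interval.

The $4^D+1$ thresholds thus yield $4^D+1$ different rankings. Between the first and the last of the corresponding iterations the ranking changes at least $4^D$ times, and each of the $4^D$ pairs $x,x'$ is strictly reversed. The intervals are disjoint and $t$ is nondecreasing in $\xi$, so different intervals contribute different changes. In total there are at least $4^Dm/4$ changes, and each of the $4^D$ pairs swaps at least $m/4$ times.
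\hfill$\Box$

\section{\large Conclusions and Open Problems}

For $g_0\leq g\leq N$ and $T\leq g^{cN^2}$, the ranking of HITS changes $\Theta(N^3\sqrt{\log g/\log(N+T)})$ times after iteration $T$ in the worst case, and for $T>g^{3N^2}$ it no longer changes. Waiting helps very little: within this range, squaring the number of iterations performed reduces the worst case number of remaining changes by at most a constant factor.

The pairs counted in Theorem~\ref{thm:lower} have equal limit scores, and their differences are tiny compared with the scores themselves, so exact comparison is essential to the construction. By Theorem~\ref{thm:ties}, every connected undirected graph attaining the bound must rely on ties in the limit. We do not know whether the bound $O(N^3\log\log N/\log N)$ for the other pairs is tight, nor whether one can take $g_0=3$.

Finally, a ranking is determined by its weak top $k$ sets in the sense of~\cite{PP08}. On the graphs of Theorem~\ref{thm:lower} with $T=0$, there is therefore some $k$ for which the top $k$ set changes $\Omega(N^2\sqrt{\log g/\log N})$ times. We have not determined the worst case for a prescribed $k$, such as $k=1$.

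\end{document}
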